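# One Finite Lottery and the Unrestricted Law of Likelihood Force Approximate Bayesianism

Claude

*Autonomous unpublished manuscript*

## 1 Who Can Endorse the Law of Likelihood?

According to the **qualitative law of likelihood** (QLL), an observation favors $H_1$ over $H_2$ when it is more likely under $H_1$ than under $H_2$. *Qualitative, Objective Likelihoodism* [QUOL] measures the objectivity of such a principle by the community of agents who endorse it, and it seeks likelihoodist principles whose communities extend well beyond the Bayesians. It derives a qualitative likelihood principle (QLP) without any additivity axiom. Its derivation of QLL, like that of Mayo-Wilson and Saraf [2020], uses qualitative versions of both the sum rule (Axiom C5) and the product rule (Axiom C6). How far can those two axioms be weakened?

I prove a lower bound on the coherence that QLL demands. Assume neither axiom. Suppose an agent has totally ordered conditional credences, meeting two bookkeeping conditions, and obeys QLL for all hypotheses and evidence she can formulate. Suppose she regards one lottery with $n$ tickets as fair and as independent of the subject under study. Then her credences about that subject, measured against the lottery, obey the sum and product rules to within $O(1/n)$. If the subject has $N$ possible states, all of those conditional credences lie within $O((\log N)/n)$ of the credences of a single Bayesian. The agent's entire state space may be finite, and the converse of QLL is never assumed.

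Section two gives the definitions, and section three states these results. In section four, I show what room remains. Without a lottery, an agent can endorse QLL while being almost as far from every Bayesian as possible. With lotteries of every size, she can still violate additivity, but only infinitesimally. I also show that, among agents whose credences lotteries measure exactly, QLP is strictly more objective than QLL. All proofs are in the appendix.

## 2 Endorsement and Lotteries

### 2.1 Agents

Let $\mathcal F$ be an algebra of subsets of $\Delta$, and let $\mathcal N\subset\mathcal F$ be a proper ideal of **null** events. An **agent** is a relation $\le$ on expressions $A|B$, with $A\in\mathcal F$ and $B\in\mathcal F\setminus\mathcal N$, that satisfies three conditions.

A1. $\le$ is total and transitive. I call its equivalence classes **degrees**.

A2. $A|B\sim A\cap B|B$, and altering $A$ or $B$ by a null event does not change the degree of $A|B$.

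A3. $B|B\sim\Delta|\Delta>\emptyset|\Delta\sim\emptyset|B$ for every non-null $B$.

These are Axioms C1, C4 and C3A of [QUOL], together with conventions about null events. Nothing like a sum, product, complementation, continuity or Archimedean axiom is assumed.

An agent **endorses QLL** if, for all disjoint non-null $H_1,H_2\in\mathcal F$ and all $E\in\mathcal F$,
$$E|H_1>E|H_2\quad\Longrightarrow\quad H_1|E\cap(H_1\cup H_2)>H_1|H_1\cup H_2 .$$
By A2 and A3, the antecedent guarantees that $E\cap(H_1\cup H_2)$ is non-null.

This implication is Lemma 5 of [QUOL], on which its Theorem 4 rests.[^1] It is *unrestricted*: any events may serve as hypotheses or as evidence. That is the form in which axioms like C1–C6 deliver the law, since they do not distinguish hypotheses from data. My lower bound needs this generality. It does not apply to an agent who accepts QLL only for a designated family of shared likelihoods (see Example 2).

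[^1]: I read "favors" as a strict increase in confidence, as do that lemma and §2.2 of [QUOL]. The definition in its §3.1 uses a weak inequality.

### 2.2 Lotteries

Let $\mathcal G\subseteq\mathcal F$ be a subalgebra, which represents the subject under study. Let $K_1,\dots,K_n\in\mathcal F$ be disjoint events, where $K_i$ says that ticket $i$ is drawn. For a set of tickets $S\subseteq\{1,\dots,n\}$, write $K_S=\bigcup_{i\in S}K_i$, and abbreviate $B\cap K_S$ to $BS$.

These events form an **$n$-ticket lottery for $\mathcal G$** if there are degrees $[r]$, one for each fraction $r\in[0,1]$ with denominator at most $n$, strictly increasing in $r$, with the following property. For all $A,B\in\mathcal G$ with $B$ non-null, and all ticket sets $S\subseteq T\neq\emptyset$, the event $BT$ is non-null and

L1. $A|BT\sim A|B$,

L2. $K_S|BT\sim[\,|S|/|T|\,]$.

By L1, news about the draw is irrelevant to the subject. By L2, the draw is fair whatever one supposes about the subject. Neither condition says how the agent's credences in different events of $\mathcal G$ must combine.

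The lottery serves as a ruler. The **reading** $p(A|B)$ is the largest fraction $r$ with denominator at most $n$ such that $[r]\le A|B$, or $0$ if there is none.

## 3 A Lower Bound on Coherence

### 3.1 The Sum and Product Rules

The following example contains the main idea.

**Example 1:** Let $A\subseteq B\subseteq C$. Suppose an agent ranks both $B|C$ and $A|B$ above $[1/2]$, but ranks $A|C$ below $[1/4]$. She knows $C$, and one of eight tickets is drawn. Let $H_1$ say that its number is at most four, and let $H_2$ say that it is at least five. Her confidence in $H_1$ is $[1/2]$. She now receives three reports:

1. Either $H_1$ and $B$ hold, or the ticket is 5 or 6.
2. Either $H_1$ and $A$ hold, or the ticket is 5.
3. $A$ holds, and the ticket is 1 or 5.

Given its predecessors, each report is more likely under $H_1$ than under $H_2$. So QLL requires her confidence in $H_1$ to rise three times. But by L2, it ends at $[1/2]$.

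Large enough violations of the sum rule can be exposed too, although the argument is longer.

**Theorem 1** *Suppose an agent endorses QLL and has an $n$-ticket lottery for $\mathcal G$, where $n\ge600$. Then for all $A,B,C\in\mathcal G$ with $C$ non-null:*

1. $|p(A\cap B|C)-p(A|B\cap C)\,p(B|C)|\le 5/n$ *if $B\cap C$ is non-null;*
2. $|p(A\cup B|C)-p(A|C)-p(B|C)|\le 60/n$ *if $A\cap B=\emptyset$.*

The bounds do not depend on the size of $\mathcal G$. Their order cannot be improved, because rounding alone produces errors of that order for a Bayesian. An event of probability $1/(2n)$ and its complement have readings $0$ and $1-1/n$. Two probabilities equal to $1-1/(3n)$ have the same reading as their product, namely $1-1/n$. So, up to a constant factor, QLL guarantees as much about these two rules as Bayesianism itself does.

### 3.2 A Single Prior

Small errors in the two rules might accumulate. Moreover, an additive error of $1/n$ says little about conditioning on an event that is far less likely than one ticket. Nevertheless, one prior accounts for all of the agent's conditional credences in $\mathcal G$ at once.

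**Theorem 2** *There is an absolute constant $c$ with the following property. Suppose an agent endorses QLL and has an $n$-ticket lottery for a finite algebra $\mathcal G$ with $N\ge2$ non-null atoms. Then there is a probability measure $Q$ on $\mathcal G$, positive exactly on the non-null events, such that*
$$|p(A|B)-Q(A|B)|\le\frac{c\log N}{n}$$
*for all $A,B\in\mathcal G$ with $B$ non-null. In particular, $A|B<C|D$ whenever these events lie in $\mathcal G$ and $Q(C|D)-Q(A|B)>2c(\log N)/n$.*

Say an agent **has lotteries** if every finite subalgebra of $\mathcal F$ has an $n$-ticket lottery for every $n$, always with the same degrees $[r]$. For such an agent the errors vanish.

**Theorem 3** *Suppose an agent has lotteries and endorses QLL. Let $P(A|B)=\sup\{r:[r]\le A|B\}$, with $\sup\emptyset=0$. Then each $P(\cdot|B)$ is a finitely additive probability with $P(B|B)=1$, the product rule holds exactly, and $P(A|B)<P(C|D)$ implies $A|B<C|D$.*

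Theorems 1–3 limit every attempt to weaken C5 and C6. If the new axioms retain A1–A3 and still yield the unrestricted law, then they have all of these consequences for agents with the relevant lotteries.

### 3.3 Earlier Work

Measuring credence against equally likely cases is an old idea. Koopman [1940] and DeGroot [1970] both use it, but alongside complementation or additivity axioms that govern all events. The representation theorem of Krantz et al. [1971] assumes C5 and C6 outright. Here no such axiom is imposed on the events of $\mathcal G$.

The closest work is [QUOL] and [Mayo-Wilson and Saraf, 2020]. Both argue from coherence to QLL. The latter also proves a converse, namely that agreement about favoring between simple hypotheses requires the corresponding likelihood inequality. That converse concerns agents who already satisfy C5 and C6, and so it leaves open whether those axioms are needed.

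My results also resemble the theorem of Cox [1946], who assumes real-valued credences and functional rules for negation and conjunction. The rigorous version in [Paris, 1994] needs a density assumption that no finite space satisfies, and Halpern [1999] shows that Cox's conclusion can fail in finite spaces. Theorem 2 reaches an approximate form of that conclusion in finite spaces, from different and purely ordinal premises. Van Horn [2017] dispenses with Cox's functional rules, but his invariance requirements force a uniform distribution over truth assignments, whereas mine allow any prior. Yang and Zhao [2026] use independent coin tosses to characterize non-Bayesian orderings of conditional events, but they assume Savage's axioms for unconditional credence.

## 4 What Room Remains

The examples in this section have a common form. Let $\nu$ be a monotone function from $\mathcal F$ to an ordered field that is zero on null events and positive elsewhere. The corresponding **ratio agent** orders expressions $A|B$ by the value $\nu(A\cap B)/\nu(B)$. She satisfies A1–A3. She also satisfies Axioms C1–C4 and C6 of [QUOL], since these values lie between $0$ and $1$ and multiply along chains. A **Bayesian** is a ratio agent whose $\nu$ is a real, finitely additive probability.

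### 4.1 Agents Without Lotteries

One might suspect that any sufficiently rich space could replace the lottery. That is false, even for agents who obey the product rule. The next example uses the $\lambda$-measures of Sugeno [1974].

**Theorem 4** *For each $\delta>0$ there is a real-valued ratio agent on the Borel subsets of $\Delta=[0,1]$ with the following properties.*

1. *She endorses QLL. More generally, let $H_1$ and $H_2$ be disjoint, each partitioned into finitely many non-null cells. If $E$ is more likely on every cell of $H_1$ than on any cell of $H_2$, then $H_1|E\cap(H_1\cup H_2)>H_1|H_1\cup H_2$.*
2. *Each of her degrees is attained under every supposition.*
3. *For every finitely additive probability $Q$, there are events with $A|\Delta<C|D$, although $Q(A)\ge1-\delta$ and $Q(C|D)\le\delta$.*

So the full conclusion of Theorem 4 of [QUOL], composite hypotheses included, holds for some grossly non-additive agents. By Theorem 1, such an agent cannot add arbitrarily large independent lotteries to her algebra while keeping both her credences and QLL.

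### 4.2 Infinitesimal Violations

Theorem 3 is silent about two expressions with the same value of $P$. There, additivity really can fail.

**Theorem 5** *Some ratio agent has lotteries and endorses QLL, and yet, for some events, $A|B<C|D$ while $(\Delta\setminus A)|B\sim(\Delta\setminus C)|D$.*

This violates C5, which would combine the two comparisons into $\Delta|B<\Delta|D$. Restricting the agent to a subalgebra gives, for every $n$, a *finite* agent who endorses QLL and violates C5 on an algebra for which she has an $n$-ticket lottery.

### 4.3 Comparing the Two Principles

Following Theorem 5 of [QUOL], say an agent **endorses QLP** if the following always holds. Take disjoint non-null hypotheses $\theta,\eta,\dots$, non-null events $A$ and $B$, and events $C_\theta$ with $C_\theta\cap\theta$ non-null. Suppose that for all $\theta$ and $\eta$,
$$A|\theta\sim B\cap C_\theta|\theta,\qquad B|C_\theta\cap\theta\sim B|\theta,\qquad C_\theta|\theta\sim C_\eta|\eta .$$
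Then $\theta|A\le\eta|A$ if and only if $\theta|B\le\eta|B$.

Call an agent **finely calibrated** if she has lotteries, some $[r]$ lies strictly between any two of her degrees, and $A|\Delta\sim\emptyset|\Delta$ only when $A$ is null.

**Example 2:** Let $L=[0,1/2)\subset[0,1]$. Let $P_1$ and $P_2$ be uniform on $L$ and on its complement, with $P_1(L)=1/5$ and $P_2(L)=4/5$. Consider the ratio agent with $\nu=\sqrt{P_1P_2}$ on the Borel sets. Given a finite subalgebra, intersect each atom with $L$ and with its complement, cut each piece into $n$ parts of equal length, and let $K_i$ collect the $i$th parts. This is a lottery in which $[r]$ has value $r$, so the agent is finely calibrated.

She obeys QLL whenever $P_1$ and $P_2$ agree on the two likelihoods, since both measures then raise the probability of $H_1$. But she gives both $L$ and its complement the value $2/5$. By Theorem 3, she violates QLL somewhere.

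**Theorem 6** *Among finely calibrated agents, those who endorse QLL are exactly the Bayesians, and they form a proper subset of those who endorse QLP.*

So in this population, QLP is strictly more objective than QLL in the sense of [QUOL]. It was no accident that additivity was used there for only one of the two principles.

## 5 Conclusions and Future Research

The unrestricted law of likelihood can be endorsed by very non-Bayesian agents. But for agents satisfying A1–A3, one independent fair lottery forces the sum and product rules, to within a constant multiple of the probability of one ticket. Anyone who wants a much larger community must restrict the hypotheses to which QLL applies, weaken A1–A3, or exclude such lotteries.

Three questions remain open. First, can the factor $\log N$ be removed from Theorem 2? Second, my examples of errors of order $1/n$ come from rounding. What is the best rate if a degree may be assigned any number between the two adjacent lottery fractions? Third, what does QLL demand of agents whose credences are only partially ordered?

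## References

Richard T. Cox. Probability, frequency and reasonable expectation. *American Journal of Physics*, 14:1–13, 1946.

Morris H. DeGroot. *Optimal Statistical Decisions*. McGraw-Hill, 1970.

Joseph Y. Halpern. A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research*, 10:67–85, 1999.

Bernard O. Koopman. The axioms and algebra of intuitive probability. *Annals of Mathematics*, 41:269–292, 1940.

David H. Krantz, R. Duncan Luce, Patrick Suppes, and Amos Tversky. *Foundations of Measurement*, volume I. Academic Press, 1971.

Conor Mayo-Wilson and Aditya Saraf. Qualitative robust Bayesianism and the likelihood principle. arXiv:2009.03879, 2020.

Jeff B. Paris. *The Uncertain Reasoner's Companion*. Cambridge University Press, 1994.

[QUOL] *Qualitative, Objective Likelihoodism*. Manuscript.

Michio Sugeno. *Theory of Fuzzy Integrals and Its Applications*. PhD thesis, Tokyo Institute of Technology, 1974.

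Kevin S. Van Horn. From propositional logic to plausible reasoning: A uniqueness theorem. arXiv:1706.05261, 2017.

Yuzhao Yang and Chen Zhao. Representativeness and belief updating. arXiv:2612.42413, 2026.

## 6 Appendix

### 6.1 Three Lemmas

In §§6.1–6.3, the agent endorses QLL and has an $n$-ticket lottery for $\mathcal G$. For disjoint events, write $X:Y$ for $X|X\cup Y$. Let $X,Y$ be disjoint and non-null, with $X'\subseteq X$ and $Y'\subseteq Y$. By A2, QLL with $E=X'\cup Y'$ says that
$$X'|X>Y'|Y\quad\Longrightarrow\quad X':Y'>X:Y.\tag{$*$}$$
I use the following consequences of L1, L2 and A2 without comment. For non-null $A\subseteq D$ in $\mathcal G$ and nonempty ticket sets $S,T$:

- $AT|DT\sim A|D$;
- $DS|DT\sim[|S|/|T|]$ if $S\subseteq T$;
- $DS:DT\sim[|S|/(|S|+|T|)]$ if $S\cap T=\emptyset$.

By A3, $X|X\sim[1]$ and $\emptyset|X\sim[0]$ for every non-null $X\in\mathcal F$.

**Lemma 1** *If $X\subseteq Z$ and $Z\setminus X$ is non-null, then $X|Z<[1]$.*

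**Proof:** If $X$ is null, then $X|Z\sim[0]$. Otherwise apply $(*)$ with $X'=X$, $Y=Z\setminus X$ and $Y'=\emptyset$. □

**Lemma 2** *Let $A\subseteq D$ be non-null events of $\mathcal G$. Let $R,S$ be disjoint ticket sets with $1\le|S|\le|R|\le n/2$, and put $\rho=|S|/|R|$.*

*(a) If $A|D>[\rho]$, then $DS:AR<[1/2]<AR:DS$.*

*(b) If $A|D<[\rho]$, then $AR:DS<[1/2]<DS:AR$.*

**Proof:** Choose $S^+\supseteq S$ disjoint from $R$ with $|S^+|=|R|$, and choose $R^-\subseteq R$ with $|R^-|=|S|$. Then
$$AR|DR\sim AS|DS\sim A|D,\qquad DS|DS^+\sim AR^-|AR\sim[\rho].$$
In case (a), $(*)$ gives $AR:DS>DR:DS^+\sim[1/2]$ and $[1/2]\sim AS:AR^->DS:AR$. In case (b), it gives $DS:AR>DS^+:DR\sim[1/2]$ and $[1/2]\sim AR^-:AS>AR:DS$. □

Now let $A\subseteq D$ be non-null events of $\mathcal G$, and let $\emptyset\ne R\subseteq U$ be ticket sets with $|U|\le n/2$. A **chain** consists of events of $\mathcal F$ and integers
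$$DU=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_k=AR,\qquad |U|=u_0\ge u_1\ge\dots\ge u_k\ge1,$$
where $k\ge1$ and $u_k\le|R|$. Its **links** are the expressions $Z_i|Z_{i-1}$. The chain is **low** if $Z_i|Z_{i-1}<[u_i/u_{i-1}]$ for every $i$, and **high** if $Z_i|Z_{i-1}>[u_i/u_{i-1}]$ for every $i$. It is **closed** if $A=D$ and $u_k=|R|$.

**Lemma 3** *If a chain is low, then $A|D\le[u_k/|R|]$. If it is high, then $A|D\ge[u_k/|R|]$. A closed chain is neither low nor high.*

**Proof:** Choose ticket sets $V_0\supseteq\dots\supseteq V_k$ disjoint from $U$, with $|V_i|=u_i$. If the chain is low, $(*)$ gives $DV_i:Z_i>DV_{i-1}:Z_{i-1}$ for each $i$. Hence $DV_k:AR>DV_0:DU\sim[1/2]$, which rules out the hypothesis of Lemma 2(a) with $S=V_k$. If the chain is high, we get $AR:DV_k>[1/2]$ in the same way, which rules out the hypothesis of Lemma 2(b). In a closed chain, both $DV_k:AR$ and $AR:DV_k$ have degree $[1/2]$. □

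### 6.2 The Sum and Product Rules

For $x\in[0,1]$ and an integer $1\le u\le n$, let $\mathrm{lo}(x,u)$ be the largest integer strictly below $xu$, and let $\mathrm{hi}(x,u)=\min(u,\lfloor xu\rfloor+1)$. Then
$$xu-1\le\mathrm{lo}(x,u)<xu\le\mathrm{hi}(x,u)\le xu+1.$$
Suppose $x=p(A|B)$, where $A\subseteq B$ and $B\setminus A$ is non-null. Then $A|B<[\mathrm{hi}(x,u)/u]$. This follows from totality and the definition of $p$, since Lemma 1 gives $x<1$. If $x>0$, we also have $A|B>[\mathrm{lo}(x,u)/u]$.

**Proof of Theorem 1, part 1:** By A2, it suffices to treat $A\subseteq B\subseteq C$ with $B$ non-null. Put $x=p(B|C)$, $y=p(A|B)$ and $z=p(A|C)$. If $A$, $B\setminus A$ or $C\setminus B$ is null, then $z=xy$. Otherwise take a set $U$ of $m=\lfloor n/2\rfloor$ tickets, and consider the events $CU\supseteq BU\supseteq AU$.

With $u_1=\mathrm{hi}(x,m)$ and $u_2=\mathrm{hi}(y,u_1)$, they form a low chain. So Lemma 3 gives $z\le u_2/m\le xy+2/m$.

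The bound $z\ge xy-2/m$ is trivial unless $xy>2/m$. In that case put $u_1=\mathrm{lo}(x,m)$ and $u_2=\mathrm{lo}(y,u_1)$. Then $u_2\ge xym-2>0$ and the chain is high. So $z\ge u_2/m\ge xy-2/m$. Finally, $2/m\le5/n$. □

**Proof of Theorem 1, part 2:** Put $m=\lfloor n/6\rfloor\ge100$. Let $A,B\in\mathcal G$ be disjoint and non-null, and put $D=A\cup B$, $x=p(A|D)$ and $y=p(B|D)$. We first show that $|x+y-1|\le8/m$. Each chain below uses at most $3m\le n/2$ tickets.

*Step 1: $\max(x,y)\ge0.09$.* Let $l=\lfloor m/10\rfloor$, so that $l/m\ge0.09$. Suppose for contradiction that both $A|D$ and $B|D$ are below $[l/m]$. Take disjoint sets $R,S_1,T$ of $m$ tickets each, and take $S\subseteq S_1$ with $|S|=2l$. Define
$$X_1=AR\cup DS_1,\qquad X=AR\cup DS,\qquad Y=BR\cup DT.$$
Apply Lemma 3 to three closed chains.

- Take $D(R\cup S_1)\supseteq X_1\supseteq X\supseteq DS$ with integers $2m,2m,2l,2l$. The first and last links are below $[1]$ by Lemma 1. The chain is not low, so $X|X_1\ge[l/m]$.
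- Take $D(R\cup S_1\cup T)\supseteq X_1\supseteq DS_1$ with integers $3m,m,m$. The last link is below $[1]$, and the first link is $X_1:Y$. The chain is not low, so $X_1:Y\ge[1/3]$.
- Take $D(R\cup S)\supseteq X\supseteq DS$ with integers $m+2l,4l,2l$. The last link is $DS:AR$, which exceeds $[1/2]$ by Lemma 2(b). The first link is $X:BR$. The chain is not high, so $X:BR\le[4l/(m+2l)]\le[1/3]$.

Let $R^-\subseteq R$ contain $l$ tickets. Since $BR^-|BR\sim[l/m]>BT|DT$, $(*)$ gives
$$BR|Y=BR:DT<BR^-:BT\sim[l/(l+m)]<X|X_1.$$
Applying $(*)$ again gives $X:BR>X_1:Y$. This contradicts the conclusions drawn from the second and third chains.

*Step 2: two applications of the law.* Suppose $x>1/m$. Put $s=\mathrm{lo}(x,m)\ge1$, $t=\mathrm{hi}(y,m)\ge 1$ and $u=m+s+t$. Take disjoint ticket sets $R,S,T$ of sizes $m,s,t$, with union $U$. The events
$$X=AR\cup DS,\qquad Y=BR\cup DT$$
partition $DU$. Since $A|D>[s/m]$ and $B|D<[t/m]$, Lemma 2 gives
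$$DS|X<[1/2]<AR|X,\qquad BR|Y<[1/2]<DT|Y.\tag{1}$$
So $AR|X>BR|Y$ and $DT|Y>DS|X$. By $(*)$,
$$A|D\sim AR:BR>X|DU,\qquad [t/(s+t)]\sim DT:DS>Y|DU.\tag{2}$$

*Step 3: $x+y\ge1-7/m$.* Label the events so that $x\ge y$. By Step 1, $x\ge0.09>1/m$, so Step 2 applies. The closed chain $DU\supseteq X\supseteq DS$ with integers $u,2s,s$ is not low. So (1) gives $X|DU\ge[2s/u]$, and then (2) gives $x\ge2s/u$. Therefore
$$x(m+xm+ym+1)\ge xu\ge2s\ge2xm-2,$$
which rearranges to
$$x+y\ge1-(1+2/x)/m.\tag{3}$$
As $x\ge0.09$ and $m\ge100$, (3) gives $x+y\ge0.76$. Hence $x>1/3$, and using (3) again gives the claim.

*Step 4: $x+y\le1+8/m$.* Now label the events so that $x\le y$. We may assume $x+y>1+1/m$. Then $x>1/m$ and $y>1/2$, so Step 2 applies, with $s\le t$. Put $t'=\mathrm{lo}(y,m)$, so that $t'\ge t-2\ge 1$.

Consider the chain $DU\supseteq Y\supseteq BR$ with integers $u,2t',t'$. Since $B|D>[t'/m]$, Lemma 3 shows that it is not low. So (1) gives $Y|DU\ge[2t'/u]$, and then (2) gives $t/(s+t)>2t'/u$. Therefore
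$$tm>(2t'-t)(s+t)\ge(t-4)(s+t).$$
Dividing by $t$ and using $s\le t$ gives $s+t<m+8$. As these are integers, $(x+y)m\le s+1+t\le m+8$.

*Conclusion.* We have shown that $|x+y-1|\le8/m\le50/n$. In part 2, we may assume by A2 that $A,B\subseteq C$. We may also assume that both are non-null, since otherwise there is no error. By part 1, $p(A|C)+p(B|C)$ is within $10/n$ of $(x+y)\,p(D|C)$, which is within $50/n$ of $p(D|C)$. □

### 6.3 Constructing the Prior

Put $\varepsilon=1/n$. All constants implicit in $O(\cdot)$ are absolute. By enlarging $c$, we may assume that $\varepsilon\log N$, and hence $\varepsilon$, is below a small absolute constant; otherwise any $Q$ with the right null events will do. Identify events of $\mathcal G$ that differ by a null event.

Readings are nonnegative, so part 2 of Theorem 1 gives
$$p(A\cup B|D)\le p(A|D)+p(B|D)+O(\varepsilon)\tag{4}$$
even when $A$ and $B$ overlap. For non-null $A,B\in\mathcal G$, define
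$$r(A,B)=\frac{p(A|A\cup B)}{p(B|A\cup B)}\in[0,\infty].$$
By (4), this is never $0/0$. Note that $r(B,A)=1/r(A,B)$, and that $r(A,B)=p(A|B)$ when $A\subseteq B$.

**Lemma 4** *If $r(A,B)\le2$ and $r(B,C)\le2$, then $r(A,C)=r(A,B)\,r(B,C)+O(\varepsilon)$.*

**Proof:** Let $D=A\cup B\cup C$, and let $\alpha,\beta,\gamma$ be the readings of $A,B,C$ given $D$. By part 1 of Theorem 1,
$$\alpha=p(A|A\cup B)\,p(A\cup B|D)+O(\varepsilon),\qquad \beta=p(B|A\cup B)\,p(A\cup B|D)+O(\varepsilon).$$
So $\alpha=r(A,B)\beta+O(\varepsilon)$. Likewise $\beta=r(B,C)\gamma+O(\varepsilon)$. By (4), $\alpha+\beta+\gamma\ge1-O(\varepsilon)$, and hence $\gamma\ge1/7-O(\varepsilon)$.

Now multiply the numerator and denominator of $r(A,C)$ by $p(A\cup C|D)$. They become $\alpha+O(\varepsilon)$ and $\gamma+O(\varepsilon)>0$. Thus $r(A,C)=\alpha/\gamma+O(\varepsilon)$, and the lemma follows. □

**Proof of Theorem 2:** Write $A\ll B$ if $r(A,B)<1/2$. This relation is irreflexive, and it is transitive by Lemma 4. So we can list the non-null events of $\mathcal G$ in such a way that $A$ comes after $B$ whenever $A\ll B$. If $A$ comes after $B$ in the list, then $B\not\ll A$, and so $r(A,B)\le2$.

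Cut the list into blocks. Block 1 begins with the first event, $Z_1$. Block $k+1$ begins with the first event $Z_{k+1}$ such that $Z_{k+1}\ll Z_k$, if there is one. Every $A$ in block $k$ then satisfies $1/2\le r(A,Z_k)\le2$. Put $\rho_k=\max(\varepsilon,r(Z_{k+1},Z_k))\le1/2$, and define positive numbers by
$$\nu(Z_1)=1,\qquad\nu(Z_{k+1})=\rho_k\,\nu(Z_k),\qquad\nu(A)=r(A,Z_k)\,\nu(Z_k)\ \text{ for $A$ in block $k$}.$$

Fix $B$ in block $j$. For $k\ge j$, let $e_k=|r(Z_k,B)-\nu(Z_k)/\nu(B)|$. We have $e_j=0$ and $r(Z_j,B)\le2$. If $r(Z_k,B)\le2$, then Lemma 4 gives
$$r(Z_{k+1},B)=\rho_k\,r(Z_k,B)+O(\varepsilon).$$
So $r(Z_{k+1},B)\le2$ and $e_{k+1}\le e_k/2+O(\varepsilon)$. It follows that $e_k=O(\varepsilon)$, however many blocks there are. One more use of Lemma 4 shows that
$$r(A,B)=\nu(A)/\nu(B)+O(\varepsilon)\tag{5}$$
whenever the block of $A$ is no earlier than that of $B$.

Now let $A\subseteq B$. If the block of $A$ is earlier than that of $B$, then $1\le r(B,A)\le2$, so we may apply (5) to $r(B,A)$ and take reciprocals. In either case,
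$$p(A|B)=\nu(A)/\nu(B)+O(\varepsilon).\tag{6}$$
By (6) and part 2 of Theorem 1, disjoint non-null events satisfy
$$\nu(A)+\nu(B)=(1+O(\varepsilon))\,\nu(A\cup B).$$

Let $w(A)$ be the sum of $\nu$ over the non-null atoms in $A$. Split those atoms into two groups whose numbers differ by at most one, and repeat within each group. Single atoms are reached after at most $\lceil\log_2N\rceil$ rounds, and each round changes the sum of $\nu$ over the groups by a factor $1+O(\varepsilon)$. Thus $w(A)=(1+O(\varepsilon\log N))\,\nu(A)$.

Put $Q=w/w(\Delta)$. By (6), $Q(A|B)=p(A|B)+O(\varepsilon\log N)$ for non-null $A\subseteq B$. The other cases follow from A2 and A3. The last sentence of the theorem holds because $\le$ is total and $p$ is monotone in the degree. □

**Proof of Theorem 3:** Readings against an $n$-ticket lottery satisfy $P(A|B)-1/n\le p(A|B)\le P(A|B)$. Apply Theorem 1 to the algebra generated by any three events, and let $n\to\infty$. This gives both rules exactly. We have $P(B|B)=1$ because $B|B\sim[1]$. Finally, $A|B\ge C|D$ implies $P(A|B)\ge P(C|D)$, and the last claim follows by totality. □

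### 6.4 The Examples

**Proof of Theorem 4:** Choose an integer $k\ge\max(2,1/\delta)$, and put $\kappa=(2k)^k$. Let $\nu(A)=\kappa^{\lambda(A)}-1$, where $\lambda$ is Lebesgue measure. Then $1+\nu$ is multiplicative over disjoint unions. Part 2 follows from the intermediate value theorem.

For part 1, let $\theta_i$ and $\eta_j$ be the cells of $H_1$ and $H_2$. Let $t\in(0,1]$ be the least value of any $E|\theta_i$, so that each $E|\eta_j$ has value less than $t$. Put
$$x=\nu(H_1),\quad y=\nu(H_2),\quad x'=\nu(E\cap H_1),\quad y'=\nu(E\cap H_2).$$
The function $\tau\mapsto\prod_j(1+\tau\nu(\eta_j))$ is convex on $[0,1]$, being a polynomial with positive coefficients. The function $\tau\mapsto\prod_i(1+\tau\nu(\theta_i))^{-1}$ is convex there because its logarithm is. Comparing each with its chord at $\tau=t$ gives
$$1+y'<1+ty,\qquad\frac1{1+x'}\le1-t+\frac t{1+x}.$$
The second inequality says that $x'/(1+x')\ge tx/(1+x)$. Hence $y'(1+x')/x'<y(1+x)/x$, or equivalently
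$$\frac{x'}{x'+y'+x'y'}>\frac{x}{x+y+xy}.$$
The two sides are the values of $H_1|E\cap(H_1\cup H_2)$ and $H_1|H_1\cup H_2$.

For part 3, cut $[0,1]$ into $k$ equal intervals. One of them has $Q$-probability at most $1/k$; let $A$ be its complement. The value of $A|\Delta$ is at most $\kappa^{-1/k}=1/(2k)$. Next cut $[0,1]$ into intervals of a small length $h$, and choose one, $D$, with $Q(D)>0$. Among $k$ equal subintervals of $D$, some $C$ has $Q(C|D)\le1/k$. The value of $C|D$ is $(\kappa^{h/k}-1)/(\kappa^h-1)$, which tends to $1/k$ as $h\to0$. So $A|\Delta<C|D$ for small $h$. □

**Proof of Theorem 5:** Let $\Delta$ be the disjoint union of three unit intervals $I_1,I_2,I_3$, with their Borel sets. Let $\lambda_i(A)$ be the Lebesgue measure of $A\cap I_i$. In the ordered field $\mathbb R(\iota)$, where $\iota$ is a positive infinitesimal, put
$$\mu=\lambda_1+\iota\lambda_2+\iota^2\lambda_3.$$
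The null events are those with $\mu=0$. Call $A$ *large* if $\lambda_1(A)>0$, and *small* otherwise. Let $\nu=2\mu$ on large events and $\nu=\mu$ on small ones. Then $\nu(X\cup Y)\ge\nu(X)+\nu(Y)$ for disjoint events, with equality when they are of the same kind. Lotteries are obtained as in Example 2, by cutting the part of each atom in each $I_i$ into $n$ equal pieces.

To check $(*)$, suppose that $t:=\nu(X')/\nu(X)>\nu(Y')/\nu(Y)$. There are three cases.

*Case 1: $X'$ and $Y'$ are of the same kind.* Then
$$\nu(X'\cup Y')=\nu(X')+\nu(Y')<t(\nu(X)+\nu(Y))\le t\,\nu(X\cup Y),$$
which rearranges to $X':Y'>X:Y$.

*Case 2: they differ in kind, and so do $X$ and $Y$.* Then $X'$ has the kind of $X$, and $Y'$ has the kind of $Y$. So the antecedent of $(*)$ holds for the additive function $\mu$, and therefore so does the consequent. Passing from $\mu$ to $\nu$ multiplies both sides of the consequent by the same factor.

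*Case 3: they differ in kind, and $X$ and $Y$ are both large.* Given a large event, a subevent has zero or infinitesimal value exactly when it is small. So the antecedent forces $X'$ to be large and $Y'$ to be small. Then the value of $X':Y'$ is infinitely close to $1$, and that of $X:Y$ is not.

Thus the agent endorses QLL. Finally, $I_1:I_2$ and $I_2:I_3$ both have value $1/(1+\iota)$, while $I_2:I_1$ has half the value of $I_3:I_2$. Take $A=I_2$, $B=I_1\cup I_2$, $C=I_3$ and $D=I_2\cup I_3$. □

**Proof of Theorem 6:** Bayesians endorse QLL by Bayes' theorem. Conversely, suppose a finely calibrated agent endorses QLL, and let $P$ be as in Theorem 3. If $A|B<C|D$, then two uses of fine calibration give $A|B<[r]<[r']<C|D$, and so $P(A|B)<P(C|D)$. Hence $P$ represents her ordering exactly. The probability $Q=P(\cdot|\Delta)$ therefore vanishes exactly on the null events, and the product rule gives $P(A|B)=Q(A\cap B)/Q(B)$. So she is a Bayesian.

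Every ratio agent endorses QLP. Indeed, let $q>0$ be the common value of the expressions $C_\theta|\theta$. The hypotheses of QLP give
$$\nu(A\cap\theta)=\nu(B\cap C_\theta\cap\theta)=\nu(C_\theta\cap\theta)\,\frac{\nu(B\cap\theta)}{\nu(\theta)}=q\,\nu(B\cap\theta),$$
so $A$ and $B$ order the hypotheses alike. In particular, all Bayesians endorse QLP, and so does the agent of Example 2, who does not endorse QLL. □
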